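# Three's Not Enough: Minimax Limits of Weak Supervision When Source Errors Have Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet methods learn the accuracies of weak supervision sources from unlabeled votes. On video, they usually treat a source's errors on different frames as independent. We ask how much can be gained, in the worst case, by learning how those errors depend on one another.

We study $m\ge3$ non-abstaining sources that are independent given the labels of a $D$-frame clip. Each has a fixed per-frame accuracy bounded away from chance and from perfection, and the labels follow a known symmetric Markov chain with switching probability bounded away from 0 and 1. The weighted vote computed by the triplet method mislabels $D\varepsilon$ frames on average, where $\varepsilon$ is its error on one frame. We construct two models with *exactly the same vote distribution* such that knowing the model reduces this number to $\operatorname{polylog}D$, yet every unsupervised method mislabels $D\varepsilon-\operatorname{polylog}D$ frames in one of them. This determines the minimax regret up to an additive polylogarithmic term.

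Conversely, the model is identifiable once $D\varepsilon$ is below a small multiple of $1/m$. For equal accuracies, this gives a sharp threshold of order $\log D$ sources. When the labels are independent, the regret remains $(1-o(1))D\varepsilon$ even for errors that are independent of the labels, with up to a constant times $\log D$ sources.

## 1 Introduction

Weak supervision builds training labels from noisy sources such as heuristics and pretrained detectors. Fu et al. (2020) showed that three conditionally independent sources determine their own accuracies in closed form, and applied the resulting system, FlyingSquid, to video. Their temporal model links the *labels* of neighboring frames. Given the labels, the *errors* on different frames are independent.

Real sources have memory: a detector that misses a face is likely to miss it again. The generalization bound of Fu et al. charges such effects to a misspecification term, and they note that a richer model can shrink this term at a cost in samples. Classical theory suggests that the cost is finite, since three generic conditionally independent views identify a mixture (Kruskal, 1977; Allman et al., 2009).

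We show that the cost can be infinite, and that nearly the whole benefit of the richer model can be out of reach. We keep the independence between sources and the constant per-frame accuracies, so the triplet equations remain exact. We drop only the independence over time. For accuracies bounded away from chance and perfection, we prove the following:

- For symmetric Markov labels with a non-degenerate switching probability, the minimax regret with unlimited unlabeled data is $D\varepsilon-O(\operatorname{polylog}D)$. The frame-by-frame triplet method attains it (Theorem 1).
- The label model is identifiable when $D\varepsilon$ is below a small multiple of $1/m$ (Theorem 2). With equal accuracies $a$ on the $[-1,1]$ scale, the transition occurs at $m=2\ln D/\ln\frac1{1-a^2}\pm O(\log\log D)$.
- For independent labels and up to a constant times $\log D$ sources, the regret is $(1-o(1))D\varepsilon$ even if errors are independent of the labels (Theorem 3).

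It is easy to force $D\varepsilon$ errors: let each source be right or wrong for a whole clip. In that example, however, the true model labels no better. In our examples the true model labels almost perfectly, and the votes do not say which model is true.

## 2 Weak Supervision with Memory

We first define the models, then recall the triplet method, and finally define regret. Throughout, $\log$ is base 2.

### 2.1 Problem Setup

A clip has hidden labels $\mathbf Y\in\{\pm1\}^D$. They form a Markov chain in which $Y_1$ is uniform and each step switches sign with a known probability $\theta$. The value $\theta=1/2$ gives independent labels.

Source $i$ casts votes $v_i\in\{\pm1\}^D$ through a channel $W_i(v_i\mid y)$. We assume that the $m\ge3$ sources are independent given $\mathbf Y$, and that

$$\mathbb E[v_{i,t}Y_t\mid\mathbf Y=y]=a_i\qquad\text{for all }i,t,y.\tag{1}$$

Write $p_i=(1-a_i)/2$ for the error rates and $p=\min_ip_i$. We fix $\alpha\in(0,1/2)$ and assume $\theta,a_1,\dots,a_m\in[\alpha,1-\alpha]$. Implicit constant factors depend only on $\alpha$.

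Let $\mathcal M$ be the class of these models, for given $D$, $\theta$ and accuracies. A source is *memoryless* if its errors $v_{i,t}Y_t$ are independent of each other and of $\mathbf Y$. When all sources are memoryless, we obtain the chain-structured Ising model of Fu et al. with no edges between votes. Let $\mathcal M_{\rm ind}\subset\mathcal M$ be the subclass in which each source's whole error sequence is independent of $\mathbf Y$.

### 2.2 The Triplet Method

Every model in $\mathcal M$ satisfies $\mathbb E[v_{i,t}v_{j,t}]=a_ia_j$ for $i\ne j$. Any three sources therefore determine their accuracies. The single-frame label model then outputs the *weighted vote*

$$\operatorname{sign}\sum_i\beta_iv_{i,t},\qquad\beta_i=\ln\frac{1-p_i}{p_i},$$

with ties decided by source 1.

Let $x\in\{0,1\}^m$ record which sources err on a frame. Its law $\mu$ is a product of Bernoulli$(p_i)$ laws. Write $\bar x$ for the complement of $x$, and put

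$$s(x)=\sum_i\beta_i(1-2x_i)=\ln\frac{\mu(x)}{\mu(\bar x)}.$$

Call $x$ *good* if $s(x)>0$, or if $s(x)=0$ and $x_1=0$. Otherwise call it *bad*. Exactly one of $x,\bar x$ is good, and we denote it by $g(x)$. The weighted vote errs exactly on bad patterns, so its error rate is

$$\varepsilon=\frac12\sum_x\min\{\mu(x),\mu(\bar x)\}\le\prod_i\sqrt{1-a_i^2}.\tag{2}$$

### 2.3 Regret

A *labeler* $f$ is a possibly randomized map from the votes on a clip to $\{\pm1\}^D$. Let $\operatorname{err}_P(f)$ be its expected number of mislabeled frames under model $P$, and let $\operatorname{opt}(P)=\min_f\operatorname{err}_P(f)$.

A *method* receives the exact vote distribution $P_v$ and returns a labeler $f_{P_v}$. This is at least as much information as any unlabeled sample provides. The minimax regret of a class is

$$\operatorname{Reg}(\mathcal M)=\inf_{\text{methods}}\ \sup_{P\in\mathcal M}\big[\operatorname{err}_P(f_{P_v})-\operatorname{opt}(P)\big].$$

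The triplet method has error exactly $D\varepsilon$ on every model, so $\operatorname{Reg}(\mathcal M)\le D\varepsilon$.

## 3 Constructing Indistinguishable Label Models

We build two models, or *worlds*, indexed by $\omega\in\{0,1\}$. We first describe a signal that corrects the weighted vote only for someone who knows $\omega$. We then explain how independent sources can emit it.

### 3.1 Two Alarms

Each source privately draws one error bit $x_i\sim\text{Bernoulli}(p_i)$. It votes $v_{i,t}=(-1)^{x_i}Y_t$ on a large set $M$ of *main frames*. These votes reveal $g(x)$, but they leave open whether $x$ is good.

Define an *alarm* $A\in\{0,1,2\}$ as follows.

- If $x$ is bad, then $A=\omega$.
- If $x$ is good, then $A=1-\omega$ with probability $\exp(-s(x))$, and $A=2$ otherwise.

Thus alarm $\omega$ rings exactly when the weighted vote is wrong. The other alarm is a decoy that rings equally often.

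**Proposition 1.** *Suppose there is a random variable $\Xi$, independent of $(x,A)$ and with the same law in both worlds, that determines $M$ and signs $(Z_t)_{t\in M}$. Suppose also that:*

1. *for $t\in M$, we have $Y_t=Z_t$ if $x$ is good and $Y_t=-Z_t$ if $x$ is bad;*
2. *the conditional law of all the votes given $(\Xi,x,A)$ depends only on $(\Xi,g(x),A)$, and not on $\omega$.*

*Then the worlds have the same vote distribution. Moreover, every labeler's error, averaged over the two worlds, is at least $\varepsilon\,\mathbb E|M|$.*

### 3.2 Emitting the Alarm

The alarm depends on all the error bits, and no source knows another's bit. Publishing the bits would reveal whether $x$ is good. The sources instead run a private computation, which requires a shared key that the votes do not reveal.

They take this key from the labels. We show that on a block slightly longer than $1/\varepsilon$, sources can satisfy (1) while keeping one function of the labels *exactly* independent of their votes. Such a block contributes only polylogarithmically many errors.

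> **Algorithm 1: Source $i$ in world $\omega$**
>
> 1. From $\mathbf Y$, compute the set $K$ of key frames and the set $M$ of main frames (Lemma 4).
> 2. Vote on $K$ through the channel of Lemma 1, and read the shared key from the labels on $K$.
> 3. Draw $x_i$ and vote $(-1)^{x_i}Y_t$ on $M$.
> 4. Using the key, compute this source's messages in a private protocol for $A$ (Lemma 3).
> 5. Encode the messages as parities of votes on an initial segment (Lemma 2). Source 1 also encodes $K$ and $M$.
> 6. Vote memorylessly everywhere else.

## 4 Theoretical Analysis

We first determine the minimax regret and locate the point at which it vanishes. We then treat label-independent errors and give two assumptions that remove the obstruction. The proofs are in Appendix B.

**Minimax Regret.**

**Theorem 1.** *There are an absolute constant $c$ and a constant $C=C(\alpha)$ with the following property. Let $m\ge3$, $D\ge2$ and $B=C\log^cD$. Then $\mathcal M$ contains models $P_0,P_1$ with the same vote distribution such that $\operatorname{opt}(P_0),\operatorname{opt}(P_1)\le B$, while every labeler satisfies*

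$$\tfrac12\big(\operatorname{err}_{P_0}(f)+\operatorname{err}_{P_1}(f)\big)\ge D\varepsilon-B.$$

*Consequently,*

$$D\varepsilon-2B\le\operatorname{Reg}(\mathcal M)\le D\varepsilon.$$

The lower bound holds even if the method is told the accuracies and the pair $\{P_0,P_1\}$.

**Identifiability.** Theorem 1 is informative once $D\varepsilon$ exceeds a polylogarithm. Slightly below that point, no such pair exists.

**Theorem 2.** *Suppose $D\varepsilon\le p/(10m)$. Let $P,P'$ be joint laws of labels and votes with conditionally independent sources satisfying (1), and with arbitrary label priors. Then*

$$\|P-P'\|_1\le2\|P_v-P'_v\|_1.$$

*In particular, $\operatorname{Reg}(\mathcal M)=0$.*

**Corollary 1.** *Let all accuracies equal $a$, and put $I=\frac12\ln\frac1{1-a^2}$. There is $C'=C'(\alpha)$ such that, as $D\to\infty$,*

$$\operatorname{Reg}(\mathcal M)=\begin{cases}(1-o(1))D\varepsilon,&3\le m\le(\ln D-C'\ln\ln D)/I,\\0,&m\ge(\ln D+C'\ln\ln D)/I.\end{cases}$$

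**Label-Independent Errors.** The sources in Theorem 1 use the labels to coordinate. A different construction avoids this when the labels are independent.

**Theorem 3.** *Let $\theta=1/2$, and put*

$$q=\Big\lceil\frac1{1-\max_ia_i}\Big\rceil,\qquad G=m(2q)^m\lceil\log(D/\varepsilon)\rceil.$$

*Then $\mathcal M_{\rm ind}$ contains two models with the same vote distribution, each with $\operatorname{opt}\le\varepsilon(G+1)$, on which every labeler has average error at least $\varepsilon(D-G)$.*

*Hence $\operatorname{Reg}(\mathcal M_{\rm ind})=(1-o(1))D\varepsilon$ as $D\to\infty$ whenever $3\le m\le(1-\delta)\ln D/\ln(2q)$, for any fixed $\delta>0$.*

Together with Theorem 2 and (2), this shows that $\Theta(\log D)$ sources are necessary and sufficient to identify $\mathcal M_{\rm ind}$ when $\theta=1/2$.

**Removing the Obstruction.** Standard arguments show why our examples take the form they do.

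**Proposition 2.** *For every $m\ge3$, the minimax regret is zero on each of these classes:*

1. *the models in $\mathcal M$ whose first source is memoryless;*
2. *the class $\mathcal M_{\rm ind}$, when the known switching probability is not $1/2$.*

**Interpreting the Bounds.** Up to polylogarithmic factors in $D\varepsilon$, the class $\mathcal M$ becomes identifiable only when the weighted vote already labels whole clips correctly.

The bounds also limit improvements to the generalization theorem of Fu et al. Take the features to be the votes and the loss to be the fraction of mislabeled frames. Let the end-model class consist of the optimal labelers for $P_0$ and $P_1$. Supervised learning over this two-element class is consistent. Every weakly supervised procedure has excess risk at least $\varepsilon-2B/D$ in one world, at every sample size. No enrichment of the label model can remove this term.

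Generic identifiability gives no uniform guarantee either. Replace each $W_i$ by $(1-u)W_i+uW_i^0$, where $W_i^0$ is memoryless. This preserves (1). The determinant of the new channel is a polynomial in $u$ that is nonzero at $u=1$, so the channel is invertible for all small $u>0$. At a fixed sample size, a learner's expected regret is continuous in $u$. The regret lower bound therefore holds at every finite sample size over full-rank models alone.

## 5 Related Work

**Latent Variable Estimation.** Kruskal (1977) and Allman et al. (2009) identify mixtures from three full-rank views. Liu et al. (2022) apply this to noisy labels. Without rank assumptions, Tahmasebi et al. (2018) show that $2k-1$ strongly separable variables are necessary and sufficient for $k$ components. Here $k=2^D$. Under (1) with equal accuracies, our threshold has order $\log\log k$, and our counterexamples control labeling error as well as parameters. Gordon and Schulman (2021) study the rank of the product matrices that underlie these results, and Lemma 1 is a quantitative failure of such a rank condition.

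**Weak Supervision and Crowdsourcing.** Bonald and Combes (2017) give minimax bounds for estimating the accuracies of independent sources on a single task. Chen et al. (2021) and Balasubramanian et al. (2026) study dependence *between* sources. Sala et al. (2019) and Traganitis and Giannakis (2019) model sequential labels, and Simpson and Gurevych (2019) fit annotators with short memory. We know of no earlier bound on regret over all temporal error structures.

**Channel Simulation and Private Computation.** Several of our tools are borrowed.

- The quantizers in Lemma 1 follow the channel simulations of Harsha et al. (2010) and Li and El Gamal (2018). We reduce their randomness as in Newman (1991), and finish with the pigeonhole argument behind Siegel's lemma.
- Lemma 3 is a private simultaneous messages protocol (Feige et al., 1994), built from Barrington (1989) and Kilian (1988).
- The units in Theorem 3 resemble additive randomized encodings (Halevi et al., 2023).
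- The first part of Proposition 2 is the identity behind universal denoising (Weissman et al., 2005). The second is Fourier deconvolution.

## 6 Conclusion

When source errors may have arbitrary memory, the frame-by-frame triplet method has minimax regret up to a polylogarithmic number of frames. This holds although the true label model may remove nearly all of its errors.

Our examples are engineered worst cases. They use long-range dependence, and we do not claim that they are stationary or pairwise Ising models. They show that guarantees for richer temporal models need assumptions beyond source independence and accuracy. The leading constant in the threshold for $\mathcal M_{\rm ind}$ remains open, as does the extension to abstaining sources.

## Appendix A: Further Construction Details

We prove Proposition 1 and then the four lemmas used in Algorithm 1.

### A.1 Proof of Proposition 1

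Fix a good pattern $g$. In world $\omega$,

$$\Pr(x=\bar g,A=\omega)=\mu(\bar g),\qquad\Pr(x=g,A=1-\omega)=\mu(g)\exp(-s(g))=\mu(\bar g).$$

The remaining mass $\mu(g)-\mu(\bar g)$ of the pair $\{g,\bar g\}$ has $A=2$. Hence $(g(x),A)$ has the same law in both worlds. By condition 2, so do the votes.

Now fix $\Xi$, a frame $t\in M$, a good pattern $g$ and $b\in\{0,1\}$. The event $\{g(x)=g,A=b\}$ has probability $\mu(\bar g)$ in each world. On it, the labeler's output has the same law in both worlds. But $Y_t=-Z_t$ in world $b$, and $Y_t=Z_t$ in the other world.

This event therefore contributes $\mu(\bar g)$ to the sum of the two error probabilities. Summing over $b$ and $g$ gives $2\varepsilon$. Sum over $t\in M$ and average over $\Xi$. ∎

### A.2 Hiding a Bit

**Lemma 1.** *For every $d\ge1$, there are channels $W_1,\dots,W_m$ on $\{\pm1\}^d$ satisfying (1), and disjoint sets $E_0,E_1\subseteq\{\pm1\}^d$, such that*

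$$\sum_{y\in E_0}\prod_iW_i(w_i\mid y)=\sum_{y\in E_1}\prod_iW_i(w_i\mid y)\quad\text{for all }w_1,\dots,w_m,\tag{3}$$

*and $E_0\cup E_1$ omits at most a fraction $(md/p)^{6m}\exp(-d\varepsilon/2)$ of the cube.*

For uniform labels, (3) has the following meaning. Given $y\in E_0\cup E_1$, the index of the set containing $y$ is a uniform bit independent of all the votes.

*Proof.* We build the channels from deterministic maps whose joint images are small, and then apply the pigeonhole principle.

**Slightly better sources.** Put $p_i'=p_i(1-\frac1{2m})$ and $a_i'=1-2p_i'=a_i+p_i/m$. Let $B_i$ be the memoryless channel with error rate $p_i'$, and let $\varepsilon'$ be the corresponding value of (2). Each error pattern keeps at least a fraction $(1-\frac1{2m})^m\ge\frac12$ of its probability, so $\varepsilon'\ge\varepsilon/2$. Factoring over frames gives

$$\sum_{w_1,\dots,w_m}\max_y\prod_iB_i(w_i\mid y)=\big(2(1-\varepsilon')\big)^d\le2^d\exp(-d\varepsilon/2).\tag{4}$$

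**Random quantizers.** Draw $r_i\sim\operatorname{Bin}(d,p_i')$, and give the points of the cube independent uniform priorities in $[0,1]$. Let $\phi_i(y)$ be the point of smallest priority at Hamming distance exactly $r_i$ from $y$. For each fixed $y$, we have $\phi_i(y)\sim B_i(\cdot\mid y)$.

Condition on $r_i$ and put $S=\binom d{r_i}$. A point $w$ of priority $u$ can be chosen by $S$ different points $y$. Each chooses it with probability $(1-u)^{S-1}$. Splitting the integral below at $u=(\ln S)/S$ gives

$$\Pr(w\in\operatorname{range}\phi_i\mid r_i)\le\int_0^1\min\{1,S(1-u)^{S-1}\}\,du\le\frac{\ln S+1}S\le\frac{d+1}S.$$

Take $\phi_1,\dots,\phi_m$ independent. A tuple $(w_1,\dots,w_m)$ lies in their joint image only if each $w_i$ is in the range of $\phi_i$ and some $y$ has distance $r_i$ from $w_i$ for every $i$.

Fix a radius vector admitting such a $y$. The probability of drawing these radii and having each $w_i$ in range is at most

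$$\prod_i\binom d{r_i}(p_i')^{r_i}(1-p_i')^{d-r_i}\,\frac{d+1}{\binom d{r_i}}=(d+1)^m\prod_iB_i(w_i\mid y).$$

There are at most $(d+1)^m$ radius vectors. By (4),

$$\mathbb E\,|\operatorname{image}(\phi_1,\dots,\phi_m)|\le(d+1)^{2m}2^d\exp(-d\varepsilon/2).\tag{5}$$

**Finitely many quantizers.** Let $\tau=p/(md)$ and $Q=\lceil8md/\tau^2\rceil$. Draw independent copies $\phi_{i,1},\dots,\phi_{i,Q}$ for each source, and put $b_{i,t}(y)=Q^{-1}\sum_z\phi_{i,z}(y)_t$. By Hoeffding's inequality,

$$|b_{i,t}(y)-a_i'y_t|\le\tau\quad\text{for all }i,t,y,\tag{6}$$

except with probability at most $2md\,2^d\exp(-4md)<1/2$.

Let $\Psi_i$ consist of the $Q$ maps $\phi_{i,z}$ and the $d$ coordinate maps $y\mapsto y_t$. A *cell* is a nonempty level set of a tuple in $\Psi_1\times\dots\times\Psi_m$. Removing a quantizer from a tuple cannot enlarge its image, and adding a coordinate map at most doubles it. Each tuple therefore has expected image size at most $2^m$ times the bound in (5).

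By Markov's inequality, we can fix the quantizers so that (6) holds and the number of cells is at most

$$R=2\big(2(Q+d)(d+1)^2\big)^m\,2^d\exp(-d\varepsilon/2).$$

**Exact accuracies.** Put $\gamma_i=1-a_i/a_i'$, so that $\gamma_i\ge p/m$. Define

$$c_{i,t}(y)=\frac{1-\gamma_i}{\gamma_i}\big(a_i'y_t-b_{i,t}(y)\big),$$

$$W_i(w\mid y)=\frac{1-\gamma_i}Q\sum_z\mathbb 1\{\phi_{i,z}(y)=w\}+\frac{\gamma_i}{2^d}\Big(1+\sum_tc_{i,t}(y)w_t\Big).$$

By (6), $|c_{i,t}|\le1/d$, so $W_i(\cdot\mid y)$ is a probability distribution. The mean of $w_t$ under it is $(1-\gamma_i)b_{i,t}+\gamma_ic_{i,t}=a_iy_t$, which is (1).

As a function of $y$, $W_i(w\mid y)$ is a linear combination of indicators of level sets of maps in $\Psi_i$. Hence $\prod_iW_i(w_i\mid y)$ is a linear combination of indicators of cells.

**Pigeonhole.** Choose disjoint sets $E_0,E_1$ that have equally many points in every cell, with $|E_0\cup E_1|$ as large as possible. They satisfy (3).

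Let $U$ be the complement of their union. Subsets of $U$ have at most $(2^d+1)^R\le2^{(d+1)R}$ different vectors of cell counts. If $|U|>(d+1)R$, two distinct subsets have the same counts. We could then remove their intersection and add them to $E_0$ and $E_1$, contradicting maximality.

Thus $|U|\le(d+1)R$. Since $Q+d\le10m^3d^3/p^2$, $m\ge3$ and $p\le1/2$,

$$2^{-d}|U|\le(320m^3d^6/p^2)^m\exp(-d\varepsilon/2)\le(md/p)^{6m}\exp(-d\varepsilon/2).\qquad∎$$

### A.3 Sending a Bit

**Lemma 2.** *On a block of $\ell_i=\lceil1/p_i\rceil$ frames, source $i$ can give the product of its votes any prescribed sign while erring on each frame with probability $p_i$. Its rule uses only that sign, the labels of the block and private randomness.*

*Proof.* The labels and the sign determine the required parity of the number of errors. We have $\ell_i\ge3$ and $p_i\ell_i\in[1,2]$. Choose the number of errors from $\{0,2\}$ or from $\{1,3\}$, as required, with mean $p_i\ell_i$. Place the errors uniformly at random. ∎

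### A.4 Computing the Alarm Privately

We use two published facts.

- Sums and comparisons of $k$ integers of $b$ bits have fan-in-two formulas of depth $O(\log(kb))$ (Wegener, 1987).
- A fan-in-two formula of depth $h$ can be evaluated as a product of at most $4^h$ elements of $S_5$, each depending on one input bit. The product is the identity if the formula is false, and a fixed 5-cycle if it is true (Barrington, 1989).

**Lemma 3.** *Suppose $\beta_i=\lambda n_i$ for some $\lambda>0$ and positive integers $n_i$, and put $n=\sum_in_i$. There is a protocol with the following properties, for some $L\le(m\log n)^{O(1)}$.*

- *The sources share a uniform key from a set of size $\Lambda\le120^{2L}$.*
- *Source $i$'s messages depend only on the key and $x_i$. Source 1 may also use $\omega$ and a private random variable $\xi$.*
- *The transcript has $14L$ bits, with a fixed sender for each bit.*
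- *The alarm $A$ is a function of $(\omega,x,\xi)$, and the transcript determines it. Given $(\omega,x,\xi)$, the law of the transcript depends only on $A$.*

*Proof.* Source 1 draws $\xi\in\{0,\dots,n\}$ with $\Pr(\xi\ge k)=\exp(-\lambda k)$ for $0\le k\le n$. For good $x$, let the decoy ring exactly when $\xi\ge\sum_in_i(1-2x_i)$. This has probability $\exp(-s(x))$.

The predicates $\{A=0\}$ and $\{A=1\}$ now have formulas of depth $O(\log(m\log n))$ in the bits of $(\omega,x,\xi)$. Write each as a Barrington product $\sigma_1\cdots\sigma_L$, padding with identities.

For each product, the key supplies independent uniform $\rho_1,\dots,\rho_{L-1}\in S_5$. Set $\rho_0=\rho_L=1$. The source holding the input bit of $\sigma_k$ sends $\rho_{k-1}^{-1}\sigma_k\rho_k$, using seven bits. The resulting sequence is uniform among sequences with product $\sigma_1\cdots\sigma_L$. The two products determine $A$ and are determined by it. ∎

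### A.5 Choosing the Frames

**Lemma 4.** *Given an integer $k\ge\log D$, there are $T=O(k)$ and $J=O(\log D)$ with the following property. For any $N\ge0$ with $H:=N+3T+2J<D$, some statistic $\Sigma(\mathbf Y)$ of $T+J$ bits determines disjoint sets $K,M\subseteq\{N+1,\dots,D\}$ such that:*

1. *with probability at least $1-2/D$, we have $|K|=k$ and $|M|\ge D-H$, and otherwise both sets are empty;*
2. *negating one label in $K$, or all the labels in $M$, changes neither $\Sigma$ nor the probability of the label sequence.*

*Proof.* Call a pair of adjacent frames a *bond*. Each bond switches sign independently with probability $\theta$.

Divide frames $N+1,\dots,N+3T$ into $T$ consecutive triples. Mark a triple if exactly one of its two bonds switches. Put $N'=N+3T$. For $1\le j\le J$, mark $j$ if exactly one of the bonds $(N'+j,N'+j+1)$ and $(D-j,D-j+1)$ switches. Let $\Sigma$ list all the marks.

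The marks are independent, each with probability $2\theta(1-\theta)$. For suitable $T=O(k)$ and $J=O(\log D)$, a Chernoff bound shows that at least $k$ triples and at least one index are marked, except with probability $2/D$.

In that case, let $K$ contain the middle frames of the first $k$ marked triples. Let $M=\{N'+j+1,\dots,D-j\}$ for the first marked index $j$. Otherwise take both sets empty.

Each negation in part 2 toggles exactly the two bonds of one marked pair. One of them switches and the other does not, so the marks and the total number of switches are preserved. ∎

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 1 (Minimax Regret)

If $D\varepsilon\le B$, take both models to be memoryless. Assume from now on that $D\varepsilon>B\ge1$. By (2), $m=O(\log D)$.

**Rounding the weights.** Round each $\beta_i$ up to a multiple of $\lambda=1/(mD^2)$. This lowers each $p_i$ by at most $\lambda$, so it changes $\varepsilon$ by at most $m\lambda=D^{-2}$.

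Suppose we have a pair of models for the rounded accuracies. We restore the original accuracies by flipping each vote independently with a suitable probability $O(\lambda)$, in the same way in both worlds. This preserves equality of the vote laws and cannot help a labeler. The probability of any flip is $O(1/D)$, so $\operatorname{opt}$ increases by $O(1)$.

We may therefore assume that the weights are multiples of $\lambda$, at an additive cost of $O(1)$.

**Sizes.** Lemma 3 applies with $\log n=O(\log D)$. Thus $L$ and $\kappa:=\lceil\log(D\Lambda)\rceil$ are polylogarithmic in $D$, with absolute exponents.

Take $d=\lceil C_1\log^2D/\varepsilon\rceil$. For large enough $C_1=C_1(\alpha)$, and provided $d\le D$, the omitted fraction in Lemma 1 is at most $1/(\kappa D)$.

Apply Lemma 4 with $k=\kappa d$. Take $N=O(T+J+L)$ large enough to carry $T+J+14L$ bits by Lemma 2. Then $\varepsilon H$ is polylogarithmic in $D$. Choose $c$ and $C$ so that $B$ exceeds $\varepsilon H$ by a sufficiently large constant. Since $D\varepsilon>B$, we have $H<D$, and in particular $d\le D$.

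**The key.** If $K$ is nonempty, divide it into $\kappa$ blocks of length $d$. On each block the sources use the channels of Lemma 1, with fresh private randomness. Let $V_K$ denote these votes.

If the labels of every block lie in $E_0\cup E_1$, the set indices form an integer $u\in[0,2^\kappa)$. If in addition $u<\Lambda\lfloor2^\kappa/\Lambda\rfloor$, put $F=1$ and use $u\bmod\Lambda$ as the key. In all other cases, put $F=0$.

By Lemma 4, given $\Sigma$, the labels on $K$ are uniform and independent of the other labels. Hence, given any $\Sigma$ with $K\ne\emptyset$,

$$\Pr(F=0\mid\Sigma)\le\kappa\cdot\frac1{\kappa D}+\frac\Lambda{2^\kappa}\le\frac2D.$$

By (3), given $\Sigma$ and $F=1$, the key is uniform and independent of $V_K$ and the labels outside $K$.

**The remaining votes.** On the first $N$ frames, source 1 sends $\Sigma$. The sources then send the transcript of Lemma 3 if $F=1$, and zeros if $F=0$. Each bit uses its own block, as in Lemma 2. On $M$, source $i$ votes $(-1)^{x_i}Y_t$. All votes not yet specified are memoryless.

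The statistic $\Sigma$, the flag $F$ and the key are functions of $\mathbf Y$. All other randomness is private to one source. The sources are therefore independent given $\mathbf Y$. Each kind of frame satisfies (1) for every $y$, so both worlds belong to $\mathcal M$.

**Lower bound for every labeler.** For $t\in M$, let $Z_t=Y_t$ if $x$ is good and $Z_t=-Y_t$ otherwise. Put

$$\Xi=\big(\Sigma,\ F,\ V_K,\ (Y_t)_{t\notin K\cup M},\ Z\big).$$

Negating the labels on $M$ preserves the joint law of $\Sigma$ and $\mathbf Y$. Hence $\Xi$ is independent of $(x,\xi)$, and its law does not depend on $\omega$.

We check condition 2 of Proposition 1 for each kind of vote.

- The votes on $K$ are part of $\Xi$.
- The votes on $M$ are $v_{i,t}=(-1)^{g(x)_i}Z_t$.
- If $F=1$, the key is uniform given $(\Xi,x,\xi)$. By Lemma 3, the law of the transcript then depends only on $A$. If $F=0$, the transcript is constant.
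- All votes outside $K\cup M$ are generated from $\Sigma$, the transcript, the labels outside $K\cup M$ and fresh randomness. The rule does not involve $\omega$.

Proposition 1 now shows that the vote laws agree. It also shows that every labeler has average error at least

$$\varepsilon\,\mathbb E|M|\ge D\varepsilon-\varepsilon H-2.$$

**Upper bound for the true model.** A labeler that knows $\omega$ reads $\Sigma$ and the transcript. It uses the weighted vote, negated on $M$ when the decoded alarm equals $\omega$.

When $F=1$, it makes no errors on $M$. Key failures cost at most $2$ errors in expectation. Given $\mathbf Y$, the weighted vote errs on each frame with probability $\varepsilon$. The frames outside $M$ therefore cost at most $\varepsilon H+2$. Thus $\operatorname{opt}(P_\omega)\le\varepsilon H+4$.

These bounds and the choice of $B$ prove the claims about $P_0$ and $P_1$. A method returns the same labeler in both worlds, so its regret in one of them is at least $D\varepsilon-2B$. ∎

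### B.2 Proofs of Theorem 2 and Corollary 1 (Identifiability)

Let $f$ be the weighted vote, and let $\mathcal E=\{(y,v):f(v)\ne y\}$. Put $\Delta=\|P-P'\|_1$, and let $\Delta_{\mathcal E}$ be the part of this sum that lies over $\mathcal E$.

For each $v$, exactly one pair $(y,v)$ lies outside $\mathcal E$. Its probability is $P_v(v)$ minus the probabilities of the other pairs. Therefore

$$\Delta\le\|P_v-P'_v\|_1+2\Delta_{\mathcal E}.\tag{7}$$

Let $\pi,\pi'$ be the label priors. Telescoping gives

$$P-P'=(\pi-\pi')\prod_iW_i'+\sum_j\pi\Big(\prod_{i<j}W_i\Big)(W_j-W_j')\Big(\prod_{i>j}W_i'\Big).$$

Fix $y$ and the votes of one source $j$. Draw each other source from either of its two channels. On every frame, those sources err independently with probabilities $p_i$. Each value of $x_j$ has $\mu$-probability at least $p$, so the weighted vote errs on that frame with probability at most $\varepsilon/p$.

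The probability of $\mathcal E$ is thus at most $\eta:=D\varepsilon/p$. The same bound holds when no source is fixed. It follows that

$$\Delta_{\mathcal E}\le\eta\Big(\|\pi-\pi'\|_1+\sum_j\|\pi(W_j-W_j')\|_1\Big).$$

Marginalization gives $\|\pi-\pi'\|_1\le\Delta$ and $\|\pi W_j-\pi'W_j'\|_1\le\Delta$. Hence $\|\pi(W_j-W_j')\|_1\le2\Delta$, and $\Delta_{\mathcal E}\le(2m+1)\eta\Delta$.

By hypothesis, $2(2m+1)\eta\le5m\eta\le1/2$. Substituting into (7) proves Theorem 2. ∎

For the corollary, use (2) and the patterns with exactly $\lceil m/2\rceil$ errors to obtain

$$\frac{\sqrt p}{2(m+1)}\exp(-mI)\le\varepsilon\le\exp(-mI).$$

For large enough $C'$, the first range of $m$ has $D\varepsilon/B\to\infty$, and the second has $mD\varepsilon\to0$. Apply Theorems 1 and 2. ∎

### B.3 Proof of Theorem 3 (Label-Independent Errors)

If $G\ge D$, memoryless models suffice. Otherwise, we use the first $G$ frames to emit the alarm and take the rest as main frames. The construction has three levels.

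**Blocks.** A block has frames indexed by $[q]^m$. Source $i$ draws $z_i\in[q]$ uniformly. Its *blind set* is the slice $\{t:t_i=z_i\}$ with probability $a_i/(1-1/q)\le1$, and the whole block otherwise.

The source errs independently with probability $1/2$ on its blind set, and is correct elsewhere. Its accuracy on every frame is $a_i$. The frame $(z_1,\dots,z_m)$ belongs to every blind set.

**XOR units.** An XOR unit has $m$ blocks, indexed cyclically. Source $i$ has an input bit $b_i$. It draws blind sets independently on all the blocks. It then draws its errors conditioned on their total number in blocks $i$ and $i+1$ having parity $b_i$. Blind sets have at least two frames, so this conditioning preserves the per-frame accuracies.

Multiply source $i$'s votes over blocks $i$ and $i+1$, and then multiply over all $i$. Each label appears twice, so the product is $(-1)^{b_1+\dots+b_m}$. The votes therefore determine the XOR of the inputs.

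They reveal nothing else about the inputs. To see this, fix the blind sets. At a commonly blind frame of block $j$, negate the label and every source's error. This bijection preserves the votes and the uniform measure, and it toggles $b_{j-1}$ and $b_j$. Such toggles connect all input vectors with the same XOR.

**AND units.** An AND unit consists of $L'=\lceil\log(D/\varepsilon)\rceil$ XOR units. A source that *assents* gives input 0 to all of them. A source that does not assent gives independent uniform inputs.

The outputs are all zero if every source assents, and uniform otherwise. The vote law of the unit depends only on whether every source assents.

**The alarm.** Use one AND unit for each pair $(g,b)$ with $g$ good and $b\in\{0,1\}$. These $2^m$ units occupy exactly $G$ frames. Source 1 draws a private uniform $\xi\in[0,1]$. In world $\omega$:

- source $i$ assents in unit $(g,\omega)$ if and only if $x_i=\bar g_i$;
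- source $i$ assents in unit $(g,1-\omega)$ if and only if $x_i=g_i$, with source 1 also requiring $\xi\le\exp(-s(g))$.

Every source assents in unit $(g,b)$ exactly when $g(x)=g$ and $A=b$. The errors use only private randomness, so both worlds lie in $\mathcal M_{\rm ind}$.

On the main frames, define $Z$ as in Appendix B.1 and take $\Xi=Z$. The labels are independent and uniform, so Proposition 1 applies with $|M|=D-G$. This gives equality of the vote laws and the lower bound $\varepsilon(D-G)$.

A labeler that knows $\omega$ reads $g(x)$ from a main frame. It negates the weighted vote on $M$ if unit $(g(x),\omega)$ outputs all zeros. This decision is wrong with probability at most $2^{-L'}\le\varepsilon/D$. Using the weighted vote on the other frames gives $\operatorname{opt}\le\varepsilon(G+1)$.

Finally, $\varepsilon\ge p^m$, so $G=o(D)$ in the stated range of $m$. The regret is at least $\varepsilon(D-2G-1)=(1-o(1))D\varepsilon$. ∎

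### B.4 Proof of Proposition 2

In both parts, the triplet equations first recover the accuracies.

For part 1, let $O$ consist of all the votes except $v_{1,t}$. The error $v_{1,t}Y_t$ is independent of $(Y_t,O)$, so

$$\mathbb E[Y_t\mid O]=\mathbb E[v_{1,t}\mid O]/a_1.$$

The right side is determined by the vote law. Bayes' rule then gives the posterior of $Y_t$ given all the votes, and hence an optimal labeler.

For part 2, let $u_{i,t}=v_{i,t}Y_t$, and use a subscript $S$ for a product over the frames in $S$. If $|S|$ is even, $\mathbb E[Y_S]$ is a known power of $1-2\theta$ and so is nonzero. Thus

$$\mathbb E[u_{i,S}]=\mathbb E[v_{i,S}]/\mathbb E[Y_S].$$

If $|S|$ is odd, choose any frame $t$ and any source $j\ne i$. Then

$$\mathbb E[u_{i,S}]=\frac{\mathbb E[v_{i,S}\,v_{j,t}]}{a_j\,\mathbb E[Y_{S\triangle\{t\}}]}.$$

These moments determine each source's error law, and therefore the whole model. ∎
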